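# The Exact Price of Up- and Down-Sampling in Multi-Class Fair Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

With two labels, a Bayes-optimal classifier under demographic parity can be learned by changing the proportions of the group-label cells in the data and then training without constraints. We determine how much accuracy this method can lose when there are more labels.

Let $r$ be the error of the fair Bayes-optimal classifier. With $K$ labels, one resampled dataset yields a fair classifier with error at most $(K-1)r$, and the factor $K-1$ is optimal. If each prediction is made by one of $N$ models, chosen at random and trained on different resampled datasets, then the worst-case error over all numbers of labels and groups is exactly
$$Nr^{1-1/N}-(N-1)r.$$
This equals $2\sqrt r-r$ for two datasets and decreases to $r\log(e/r)$. The guarantee is achieved by sampling weights of a simple form, found by monotone one-dimensional searches.

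We also show that adding label noise before resampling reduces the factor $K-1$ to $O(\log K)$. When the protected attribute cannot be used for prediction, resampling can fail completely, even with two labels.

## 1 Introduction

Automated decisions about credit, employment and medical care are often required to treat protected groups alike. One of the simplest ways to pursue this is to repeat or discard training examples according to their group and label (Kamiran and Calders, 2012; for a recent analysis with synthetic examples, see Ma et al., 2026). The method alters no record and leaves the learning algorithm unchanged.

Zeng, Jiang, Cheng and Dobriban (2024) proved that, for binary labels, this simplicity costs nothing at the population level. Their Fair Up- and Down-Sampling (FUDS) method produces a distribution whose unconstrained Bayes classifier is the fair Bayes-optimal classifier of the original distribution. They left the extension to more labels for future work.

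For multi-class problems, the optimum is well understood. Under demographic parity it adds group-specific offsets to the class probabilities, and it can be reached by post-processing (Xian et al., 2023; Denis et al., 2024; Xian and Zhao, 2024). It can also be reached by in-processing with full cost matrices (Narasimhan et al., 2022; Zhang et al., 2026).

Resampling *multiplies* the class probabilities instead. With two labels, both operations move a threshold (Elkan, 2001). With more labels, class weights cannot represent general costs (Zhou and Liu, 2006), but this fact does not say how much accuracy is lost. Alghamdi et al. (2022) use multiplicative corrections for fairness, although they optimize a divergence rather than the error. We know of no previous answer to the following question.

*How accurate a fair classifier can be guaranteed, if the only permitted operation is to resample the group-label cells?*

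**Table 1.** Population guarantees under demographic parity. Here $r$ is the fair Bayes error.

| Reference | Labels | Operation | Error |
|---|---|---|---|
| Zeng et al. (2024) | $2$ | one resampled dataset | $r$ |
| Xian et al. (2023); Denis et al. (2024) | any | additive post-processing | $r$ |
| Zhang et al. (2026) | any | modified training loss | $r$ |
| This work | $K$ | one resampled dataset | $\le(K-1)r$, sharp constant |
| This work | any | $N$ resampled datasets | $\le Nr^{1-1/N}-(N-1)r$, sharp for all $N,r$ |

Our contributions are as follows.

1. **One dataset.** The price of resampling is a factor of $K-1$ (Theorem 3.1). The case $K=2$ recovers the optimality of FUDS for demographic parity, and it is the only case in which nothing can be lost.

2. **Several datasets.** We find the exact worst-case error for every number of datasets (Theorem 3.2). Two datasets already give a guarantee that does not depend on the number of labels.

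3. **Extensions.** We give better guarantees when all groups are large or label noise is allowed (Propositions 3.3 and 3.4). We also show that no such guarantee holds without the protected attribute at prediction time (Proposition 3.5).

4. **A pre-processing algorithm.** We construct the datasets explicitly (Section 4).

**Paper organization.** Section 2 sets up the problem, Section 3 states the main results, and Section 4 gives the algorithm. Section 5 concludes. The proofs are in the appendix.

## 2 Multi-Class Classification with a Protected Attribute

Let $(X,A,Y)\sim\mathbb P$. Here $X$ is a feature, the protected attribute $A$ takes finitely many values, and $Y\in[K]=\{1,\dots,K\}$ with $K\ge2$.

**Notation and conventions.** We write $p_a=\mathbb P(A=a)>0$ and $\eta_y(x,a)=\mathbb P(Y=y\mid X=x,A=a)$. Conditioning on $A=a$ is denoted by $\mathbb P_a$ and $\mathbb E_a$. The probability simplex on $[K]$ is $\Delta_K$, and $q(B)=\sum_{y\in B}q_y$ for $q\in\Delta_K$. We set $u_+=\max(u,0)$.

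### 2.1 Preliminaries

We use the multi-class form of the density condition of Zeng et al. (2024).

**Assumption 2.1.** Under each $\mathbb P_a$, the vector $\eta(X,a)$ has a density on $\Delta_K$.

In particular, all class probabilities are almost surely positive.

A randomized classifier $f$ assigns a distribution on $[K]$ to each $(x,a)$. Its prediction $\widehat Y_f$ is drawn from this distribution, independently of $Y$ given $(X,A)$. We identify a deterministic classifier with the label it outputs. The error, group-wise error and *prediction rates* of $f$ are
$$R(f)=\mathbb P(\widehat Y_f\ne Y),\qquad R_a(f)=\mathbb P_a(\widehat Y_f\ne Y),\qquad q_{a,y}(f)=\mathbb P_a(\widehat Y_f=y).$$

**Definition 2.2 (Tradeoff Function).** A classifier $f$ is *$\delta$-fair* if $|q_{a,y}(f)-q_{a',y}(f)|\le\delta$ for all $a,a',y$. We write $T(\delta)$ for the infimum of $R(f)$ over $\delta$-fair classifiers.

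Consider weights $w_{a,y}\ge0$ that are not all zero in any group. Resampling multiplies $\mathbb P(A=a,Y=y)$ by $w_{a,y}$, normalizes, and keeps the law of $X$ given $(A,Y)$. By Bayes' theorem, the Bayes classifier of the new distribution is
$$f_w(x,a)=\arg\max_{y\in[K]}\ w_{a,y}\,\eta_y(x,a).\tag{1}$$
Ties have probability zero, and we break them toward the smallest label. Errors and rates are always evaluated under the original distribution $\mathbb P$.

Following the reductions approach of Agarwal et al. (2018), we also allow a random choice among fitted models.

**Definition 2.3 (Resampling Rule).** An *$N$-fold resampling rule* draws one of $N$ classifiers of the form (1), with fixed probabilities and independently of $(X,A,Y)$, and outputs its prediction. Let $T_N(\delta)$ be the infimum of the error over $\delta$-fair $N$-fold resampling rules, and let $T_\infty=\inf_NT_N$.

Thus $T\le T_\infty\le\dots\le T_2\le T_1$.

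## 3 The Fairness-Accuracy Tradeoff under Resampling

The upper bounds in our two main theorems reproduce the prediction rates of an arbitrary classifier. They therefore apply to any constraint on these rates, including quotas and ratio-based notions of parity.

### 3.1 One Resampled Dataset

**Theorem 3.1 (Price of Resampling with $K$ Labels).**

(1) *For every classifier $g$, there are weights $w$ such that $f_w$ has the same prediction rates as $g$ and $R(f_w)\le(K-1)R(g)$. Hence $T_1(\delta)\le(K-1)T(\delta)$ for all $\delta\ge0$.*

(2) *For every $K\ge2$ and $c<K-1$, there is a distribution with two groups and $K$ labels, satisfying Assumption 2.1, for which $T_\infty(0)>c\,T(0)$.*

The loss has a simple cause. Suppose that the labels are ordered and that each is confused mainly with its neighbors. Suppose also that fairness requires moving some predictions in one group from label $1$ to label $K$. The optimal classifier moves them directly. Resampling preserves the order of individuals, so it moves some from $1$ to $2$, others from $2$ to $3$, and so on. It pays for each of the $K-1$ steps.

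### 3.2 Several Resampled Datasets

Theorem 3.1 is uninformative when $K$ is large compared with $1/T(\delta)$. To treat this regime, define for $r\in(0,1]$
$$\Phi_N(r)=Nr^{1-1/N}-(N-1)r,\qquad \Phi_\infty(r)=r\log(e/r).$$
These functions are concave and non-decreasing, with values in $(0,1]$. Moreover, $\Phi_N(r)=r+rN(r^{-1/N}-1)$ decreases to $\Phi_\infty(r)$ as $N\to\infty$. The following is our main result.

**Theorem 3.2 (Exact Price of Resampling with $N$ Datasets).**

(1) *For every classifier $g$ and integer $N\ge1$, some $N$-fold resampling rule has the same prediction rates as $g$ and error at most $\Phi_N(R(g))$. Hence*
$$T_N(\delta)\le\Phi_N\big(T(\delta)\big)\qquad\text{for all }\delta\ge0\text{ and }1\le N\le\infty.$$

(2) *For every $r\in(0,1)$ and $\varepsilon>0$, there is a distribution with finitely many groups and labels, satisfying Assumption 2.1, such that*
$$T(0)\le r\qquad\text{and}\qquad T_N(0)\ge\Phi_N(r)-\varepsilon\quad\text{for all }1\le N\le\infty.$$
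*Its unconstrained Bayes error is at least $T(0)-\varepsilon$.*

For example, let the fair Bayes error be $1\%$. With one dataset, every fair rule may have error close to $100\%$. The worst case falls to $19\%$ with two datasets, $11.9\%$ with three, and $5.6\%$ with an unlimited number. In general, $N=\lceil\log(1/r)\rceil$ datasets give a guarantee within a factor $e-1$ of $\Phi_\infty(r)$.

In part (2), a single distribution is nearly worst for all $N$. Fairness itself is almost free for this distribution, so the loss is due to resampling.

### 3.3 Extensions

#### 3.3.1 Large Groups

The distribution in Theorem 3.2(2) has many small groups. Small groups are necessary for a large price once two datasets are allowed.

**Proposition 3.3 (Two Datasets and Large Groups).** *With $p_{\min}=\min_ap_a$, we have $T_2(0)\le(1+2/p_{\min})\,T(0)$.*

The order $1/p_{\min}$ is optimal, since the example proving Theorem 3.1(2) has $p_{\min}=1/K$.

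#### 3.3.2 Label Noise before Resampling

Suppose that each training label is first replaced, with probability $\tau\in(0,1)$, by a uniformly random label. The class probabilities become proportional to $\eta_y+\beta$, where $\beta=\tau/((1-\tau)K)$. Resampling then produces the classifiers $\arg\max_yw_{a,y}(\eta_y+\beta)$.

**Proposition 3.4 (Noise Improves Resampling).** *For every classifier $g$, some classifier of this form has the same prediction rates as $g$ and error at most $(1+\beta)\log(1+1/\beta)\,R(g)$ under the original distribution.*

Randomizing half of the labels thus gives the factor $(1+1/K)\log(K+1)$ with a single dataset. The factor tends to one as $\tau\to1$. This is a population statement, and it does not account for the statistical cost of the noise.

#### 3.3.3 Prediction without the Protected Attribute

Now let $A,Y\in\{0,1\}$, and require classifiers to depend on $X$ alone. After resampling, a Bayes classifier chooses a label $y$ maximizing $\sum_aw_{a,y}\mathbb P(A=a,Y=y\mid X)$. We call it a *blind resampled classifier*.

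**Proposition 3.5 (Failure of Blind Resampling).** *For every $\varepsilon>0$, there is a distribution with $p_0=p_1=1/2$ such that*

(1) *some $0$-fair classifier based on $X$ alone has error at most $\varepsilon$;*

(2) *every $0$-fair mixture of blind resampled classifiers is almost surely constant in $X$, and has error at least $1/2-\varepsilon$.*

Zeng et al. (2024, Appendix B.3) give an attribute-blind version of FUDS, which multiplies the cell $(a,y)$ by $1+(2a-1)(1-2y)t/p_a$ for an optimal threshold parameter $t$. These factors are nonnegative only when $|t|\le\min(p_0,p_1)$. Our example satisfies their density conditions, so this restriction must be added to that theorem. Their cost-sensitive method is unaffected, provided that negative costs are allowed. For other differences between the two settings, see Divol and Gaucher (2024).

## 4 Attaining the Bound via Pre-processing

### 4.1 Matching Prediction Rates

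Fix a group $a$, a target $q\in\Delta_K$, and coefficients $\alpha_1,\dots,\alpha_m>0$ with sum at most one. We attach a penalty $s_y$ to each label, and give that label the weight $(k-s_y)_+$ in the $k$-th dataset. For $s\in\mathcal S=\{s\in[0,m]^K:\min_ys_y=0\}$, define
$$f_k^s=\arg\max_y\,(k-s_y)_+\,\eta_y,\qquad D_y(s)=\sum_{k=1}^m\alpha_k\,\mathbb P_a(f_k^s=y).$$

The *cyclic search* starts at $s=0$ and visits the labels repeatedly in cyclic order. If $D_y(s)>q_y$ when $y$ is visited, it raises $s_y$ until $D_y(s)=q_y$. This is an ascending-price process of the type introduced by Kelso and Crawford (1982).

**Proposition 4.1 (Convergence of the Cyclic Search).** *The search is well defined and converges to some $s\in\mathcal S$ such that*
$$D_y(s)\le q_y\ \text{ for all }y,\qquad D_y(s)=q_y\ \text{ whenever }s_y>0.\tag{2}$$
*If $m=1$ and $\alpha_1=1$, then $D(s)=q$. Thus any prediction rates can be obtained from one resampled dataset.*

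The proof shows that $D_y$ is continuous and non-increasing in $s_y$, so each update can be computed by bisection.

### 4.2 Layered Up- and Down-Sampling

**Algorithm 1.**

*Input:* target rates $q_a\in\Delta_K$ for every group, an integer $N\ge2$, and a number $\rho>1$.

1. Set $\alpha_0=\rho^{1-N}$, and $\alpha_k=(\rho-1)\rho^{k-N}$ for $1\le k\le N-1$. These numbers sum to one.
2. For each group $a$:
   - Run the cyclic search with $\alpha_1,\dots,\alpha_{N-1}$ and target $q_a$. From its limit $s$, set $w^k_{a,y}=(k-s_y)_+$ for $1\le k\le N-1$.
   - Use the case $m=1$ of Proposition 4.1 to find weights $w^0_{a,y}$ with prediction rates $(q_a-D(s))/\alpha_0$.

*Output:* the rule $f$ that uses $f_{w^k}$ with probability $\alpha_k$, for $0\le k\le N-1$.

**Theorem 4.2 (Guarantee for Layered Sampling).** *The output $f$ has prediction rates $q_a$. For every classifier $g$ with these rates and every group $a$,*
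$$R_a(f)\le\rho^{1-N}+(N-1)(\rho-1)\,R_a(g).$$

Labels in high demand receive large penalties and are removed from the datasets with small $k$. The gradual withdrawal of labels was suggested by the simultaneous eating mechanism of Bogomolnaia and Moulin (2001). The geometric mixing probabilities play a role similar to that of the exponential prices in online matching (Devanur et al., 2013).

## 5 Summary and Discussion

The optimality of fair up- and down-sampling under demographic parity depends on having two labels and on using the protected attribute at prediction time. With $K$ labels, the price of resampling is a factor of $K-1$. With $N$ datasets and no bound on the numbers of labels and groups, the worst-case error is $\Phi_N(r)$.

Our results concern population-level classifiers, and our lower bounds concern exact parity. Algorithm 1 takes the target rates as input, and we have not bounded its rate of convergence. It remains open to find the exact worst case when $K$, $N$ and the number of groups are all fixed. It would also be useful to determine the best amount of label noise for a given sample size.

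## Appendix A: Proofs

Section A.1 contains two lemmas for the lower bounds. We then prove the results of Section 4, and use them to prove those of Section 3.

### A.1 Additional Lemmas

The lower bounds in Theorems 3.1 and 3.2 use *ladder models*, which have a parameter $\gamma\in(0,1/4)$. Within a group, the feature is $X=(Z,\xi)$. The *state* $Z$ takes finitely many values, and $\xi$ is independent of $Z$ and uniform on $[1,2]^K$.

The states are partitioned into *ladders*. Each ladder assigns an integer *level* $\ell(\cdot)$ to each of its states and to every label in $[K]$. A state may have an *own label*, which must have the same level as the state. Using the levels of the ladder containing $z$, we set
$$\eta_y(z,\xi)\ \propto\ \begin{cases}\xi_y\,\gamma^{-1},&y\text{ is the own label of }z,\\ \xi_y\,\gamma^{(\ell(z)-\ell(y))^2},&\text{otherwise.}\end{cases}$$
The factor $\xi$ ensures Assumption 2.1. At a state with an own label, $Y$ equals that label with conditional probability at least $1-2K\gamma$.

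The first lemma is a monotone likelihood ratio argument, as in Karlin and Rubin (1956).

**Lemma A.1 (Resampling Preserves Order).** *Let $z,z'$ be states of one ladder with $\ell(z)<\ell(z')$. Suppose that $f_w$ outputs the own label of $z'$ at some $(z',\xi')$. Then, at every $(z,\xi)$, it outputs a label of level at most $\ell(z')$.*

*Proof.* Let $y$ be the own label of $z'$, and suppose that $f_w(z,\xi)=y'$ with $\ell(y')>\ell(y)$. Put $u=\ell(y)-\ell(z)\ge1$ and $v=\ell(y')-\ell(y)\ge1$. The weights $w_y,w_{y'}$ of this group are positive, and
$$w_y\xi'_y\gamma^{-1}\ge w_{y'}\xi'_{y'}\gamma^{v^2},\qquad w_{y'}\xi_{y'}\gamma^{(u+v)^2}\ge w_y\xi_y\gamma^{u^2}.$$
Multiplying these inequalities gives $4\gamma^{2uv-1}\ge1$, which contradicts $\gamma<1/4$. ∎

In the application of the next lemma, $U_i$ is the part of a ladder on which the $i$-th classifier errs.

**Lemma A.2 (An Inequality for Unions of Intervals).** *Let $0<h<H$, and let $\alpha_1,\dots,\alpha_N>0$ sum to one. Let each $U_i\subset(0,H]$ be a finite union of intervals of the form $(u,v]$, and define*
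$$\operatorname{age}_i(t)=\sup\{b\ge0:(t-b,t]\subset U_i\}.$$
*Suppose that*
$$\sum_i\alpha_i\operatorname{age}_i(t)\ge\min(t,h)\qquad\text{for all }t\in(0,H].\tag{3}$$
*Then the lengths $|U_i|$ satisfy $\sum_i\alpha_i|U_i|\ge H\,\Phi_N(h/H)$.*

*Proof.* Call $\sum_i\alpha_i|U_i|$ the *cost*, and call the maximal intervals of $U_i$ the *runs owned by $i$*. Since $\operatorname{age}_i(t)\le t$, condition (3) forces $(0,h]\subset U_i$. So every $i$ owns a run starting at zero. We call all other runs *late*.

*Step 1: removing late runs.* Suppose that a late run exists. We will reduce the number of runs while preserving (3) and not increasing the cost.

List all runs as $(u_k,v_k]$, for $k\in[m]$, with $v_1\le\dots\le v_m$. Let $\beta_k$ be the coefficient $\alpha_i$ of the owner of run $k$. For any vector $u\in[0,\infty)^m$ of starting points, define
$$E_k(u)=\min\left\{H,\ \min_{\emptyset\ne S\subset\{k+1,\dots,m\}}\frac{h+\sum_{l\in S}\beta_lu_l}{\sum_{l\in S}\beta_l}\right\},$$
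where an empty minimum is $+\infty$. Equivalently, $E_k(u)$ is the least $t$ with $\sum_{l>k}\beta_l(t-u_l)_+\ge h$, truncated at $H$. Each $E_k$ is continuous and concave, and $0<E_1\le\dots\le E_m=H$.

Suppose that we keep the owners and the zero starting points, and use the intervals $(u_k,E_k(u)]$, some of which may be empty. We claim that (3) holds whenever intervals with the same owner are disjoint. For $t\le E_1$, all ages equal $t$. For $E_k<t\le E_{k+1}$, every interval $l>k$ with $u_l<t$ contains $t$. These intervals have distinct owners, so
$$\sum_i\alpha_i\operatorname{age}_i(t)\ge\sum_{l>k}\beta_l(t-u_l)_+\ge h.$$
This proves the claim.

At the original $u$, we have $E_k(u)\le v_k$. This is clear if $v_k=H$. Otherwise it follows by letting $t\downarrow v_k$ in (3), since $v_k\ge h$. We may therefore shorten every run to $(u_k,E_k(u)]$. If a run disappears, the reduction is complete. If not, then
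$$u_k<E_k(u)\ \text{ for all }k,\qquad E_k(u)<u_{k'}\ \text{ whenever }k'\text{ is the next run with the same owner as }k.\tag{4}$$

Now vary the starting point of one late run over the largest open interval around its current value on which (4) holds. This interval lies in $(0,H)$. On its closure, the inequalities in (4) hold weakly. Hence (3) holds there, and the cost equals the concave function $\sum_k\beta_k(E_k(u)-u_k)$. One of the two endpoints therefore has no larger cost. At that endpoint some inequality in (4) is an equality, so a run disappears or two runs merge. This completes the reduction.

*Step 2: no late runs.* After repeating Step 1, we may assume that $U_i=(0,v_i]$, with $v_1\le\dots\le v_N$. Put $r=h/H$ and $P_i=\sum_{l>i}\alpha_l$, so that $P_0=1$ and $P_N=0$. If $v_i<H$, letting $t\downarrow v_i$ in (3) gives $P_iv_i\ge h$. Thus $v_i/H\ge\min(1,r/P_i)$, where $r/0=\infty$.

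Let $n$ be the first index with $P_n\le r$. Set $x_i=P_{i-1}/P_i$ for $i<n$, set $x_n=P_{n-1}/r$, and set $x_i=1$ for $n<i\le N$. Then $\prod_ix_i=1/r$. By the arithmetic-geometric mean inequality,
$$\frac1H\sum_i\alpha_iv_i\ \ge\ \sum_{i<n}(P_{i-1}-P_i)\frac r{P_i}+P_{n-1}\ =\ r\sum_{i=1}^Nx_i-(N-1)r\ \ge\ \Phi_N(r).\qquad∎$$

### A.2 Proofs of Results from Section 4

#### A.2.1 Proof of Proposition 4.1

For $s\in\mathcal S$, each $f_k^s$ has a label of positive weight. By Assumption 2.1, its maximizer is almost surely unique and has positive weight. Dominated convergence shows that $D$ is continuous on $\mathcal S$.

Raising $s_y$ within $\mathcal S$ cannot increase $D_y$, and it cannot decrease $D_z$ for $z\ne y$. Also, $\sum_yD_y=\sum_k\alpha_k\le1$.

We show that the search maintains the following invariant: $s\in\mathcal S$, and $D_z(s)\ge q_z$ whenever $s_z>0$. It holds at $s=0$. Suppose that it holds at $s$ and that $D_y(s)>q_y$. Then some $z\ne y$ has $D_z(s)<q_z$, and hence $s_z=0$. Raising $s_y$ therefore keeps $s$ in $\mathcal S$. Since $D_y=0$ when $s_y=m$, continuity gives a value at which $D_y=q_y$. The update is thus well defined, and it preserves the invariant.

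The iterates are coordinate-wise non-decreasing and bounded, so they converge in the closed set $\mathcal S$. After each visit to $y$ we have $D_y\le q_y$. If the limit has $s_y>0$, then $D_y\ge q_y$ at all sufficiently late iterates. Continuity now gives (2).

If the coefficients sum to one, then $D(s)\le q$ and both vectors sum to one, so $D(s)=q$. The weights can be chosen separately for each group, which proves the last assertion. ∎

#### A.2.2 Proof of Theorem 4.2

Fix a group $a$. By (2), the vector $(q_a-D(s))/\alpha_0$ lies in $\Delta_K$. The algorithm is therefore well defined, and its output has rates $q_a$.

Write $f_k=f_{w^k}$, and define the random variables
$$V_k=\max_y\,(k-s_y)_+\,\eta_y,\qquad 0\le k\le N-1.$$
Then $V_0=0$. For $k\ge1$, almost surely $s_{f_k}<k$ and $V_k=(k-s_{f_k})\eta_{f_k}$. It follows that
$$V_k\le k-s_{f_k},\qquad V_{k-1}\ge(k-1-s_{f_k})\eta_{f_k}=V_k-\eta_{f_k}.$$
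Combining these inequalities gives
$$\rho V_k-V_{k-1}\le\eta_{f_k}+(\rho-1)(k-s_{f_k}).$$
Multiply by $\alpha_k=(\rho-1)\rho^{k-N}$ and sum over $k$. The left side telescopes, so
$$(\rho-1)V_{N-1}\le\sum_{k=1}^{N-1}\alpha_k\big[\eta_{f_k}+(\rho-1)(k-s_{f_k})\big].\tag{5}$$
On the other hand, with $G=\widehat Y_g$,
$$V_{N-1}\ge(N-1-s_G)\eta_G\ge(N-1)\eta_G-s_G.\tag{6}$$

We take expectations in (5) and (6), using $\mathbb E_a\eta_{f_k}=1-R_a(f_k)$ and $\mathbb E_a\eta_G=1-R_a(g)$. The penalty terms cancel, because (2) gives
$$\sum_{k=1}^{N-1}\alpha_k\mathbb E_as_{f_k}=\sum_ys_yD_y(s)=\sum_ys_yq_{a,y}=\mathbb E_as_G.$$
Since $\sum_{l\ge k}\alpha_l=1-\rho^{k-N}$ for $k\geq1$, we also have
$$(\rho-1)\sum_{k=1}^{N-1}k\alpha_k=(\rho-1)\sum_{k=1}^{N-1}(1-\rho^{k-N})=(\rho-1)(N-1)-\sum_{k=1}^{N-1}\alpha_k.$$
What remains is
$$\sum_{k=1}^{N-1}\alpha_kR_a(f_k)\le(N-1)(\rho-1)R_a(g).$$
Adding $\alpha_0R_a(f_0)\le\rho^{1-N}$ proves the theorem. ∎

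### A.3 Proofs of Results from Section 3

#### A.3.1 Proof of Theorem 3.1

*Part (1).* We argue along cycles, as is customary in optimal transport. Fix a group $a$. By Proposition 4.1, choose weights $w_y$ such that $f=f_w$ has the same rates as $g$ in this group. Let
$$\mu_{ij}=\mathbb P_a(f=i,\ \widehat Y_g=j).$$
The $i$-th row and the $i$-th column of $\mu$ have the same sum for every $i$. Hence $\mu$ is a nonnegative combination of indicator matrices of simple directed cycles, including loops.

When $\mu_{ij}>0$, let $u^{ij}=\mathbb E_a[\eta\mid f=i,\widehat Y_g=j]\in\Delta_K$. Then $w_i>0$ and
$$w_iu^{ij}_i\ge w_yu^{ij}_y\qquad\text{for all }y.\tag{7}$$
Moreover, $R_a(f)=\sum\mu_{ij}(1-u_i^{ij})$ and $R_a(g)=\sum\mu_{ij}(1-u_j^{ij})$. It therefore suffices to show, for each cycle $C$ in the decomposition, that
$$\sum_{(i,j)\in C}(1-u_i^{ij})\le(K-1)\sum_{(i,j)\in C}(1-u_j^{ij}).\tag{8}$$

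This is immediate for a loop. Otherwise, let $W$ be the total weight of the labels on $C$. From (7) and $u_i^{ij}+u_j^{ij}\le1$, we obtain
$$1-u_j^{ij}\ge\frac{w_j}{w_i+w_j}\ge\frac{w_j}W.$$
So the sum on the right of (8) is at least one.

If $C$ has at most $K-1$ edges, the left side of (8) is at most $K-1$. If $C$ has $K$ edges, then all weights are positive. Dividing (7) by $w_y$ and summing over $y$ gives $u_i^{ij}\ge w_i^{-1}/\sum_yw_y^{-1}$. These lower bounds sum to one along $C$, so the left side is again at most $K-1$. This proves (8), and averaging over groups proves part (1).

*Part (2).* Fix $\kappa>0$. Choose positive numbers $m_1,\dots,m_{K-1}$ that sum to one and grow fast enough that
$$M_j:=m_1+\dots+m_j\le(1+\kappa)m_j\qquad\text{for all }j.$$
Take $p_0=1/K$ and $p_1=1-1/K$. Each group consists of one ladder. Label $y$ has level $y$, and state $z$ has level $z$ and own label $z$.

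- In group $0$, the states $1,\dots,K-1$ have probabilities $m_1,\dots,m_{K-1}$.
- In group $1$, the states $2,\dots,K-1$ have the same probabilities as in group $0$, and state $K$ has probability $m_1$.

Predicting $Z$, except that state $1$ receives label $K$, is $0$-fair. Hence $T(0)\le m_1/K+2K\gamma$.

For every $f_w$ and $j\le K-1$, we claim that
$$M_j-\mathbb P_0(f_w\le j)\le(1+\kappa)\,\mathbb P_0(Z=j,\ f_w\ne j).\tag{9}$$
If $f_w$ outputs $j$ somewhere in state $j$ of group $0$, then Lemma A.1 gives $\mathbb P_0(f_w\le j)\ge M_j-m_j+\mathbb P_0(Z=j,f_w=j)$, which implies (9). Otherwise the right side of (9) equals $(1+\kappa)m_j\ge M_j$.

Now let $f$ be any $0$-fair resampling rule, and put $d_a=\mathbb P_a(\widehat Y_f\ne Z)$. For $j\le K-1$, fairness gives
$$\mathbb P_0(\widehat Y_f\le j)=\mathbb P_1(\widehat Y_f\le j)\le M_j-m_1+d_1.$$
Averaging (9) over the components of $f$ and summing over $j$ yields $(K-1)(m_1-d_1)\le(1+\kappa)d_0$. Therefore
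$$R(f)\ge\frac{d_0+(K-1)d_1}K-2K\gamma\ge\frac{(K-1)m_1}{(1+\kappa)K}-2K\gamma.$$
Choosing $\kappa$ and then $\gamma$ sufficiently small proves part (2). ∎

#### A.3.2 Proof of Theorem 3.2

*Part (1).* Since $\Phi_1=1$, the case $N=1$ follows from Proposition 4.1. Let $N\ge2$ and $r=R(g)$, which lies in $(0,1)$ by Assumption 2.1. Apply Theorem 4.2 with the rates of $g$ and $\rho=r^{-1/N}$. Averaging over groups gives
$$R(f)\le r^{1-1/N}+(N-1)(r^{-1/N}-1)r=\Phi_N(r).$$
The bound on $T_N$ follows from the continuity of $\Phi_N$, and the bound on $T_\infty$ follows by letting $N\to\infty$.

*Part (2).* A fair rule may choose any common vector of prediction rates. We prevent it from exploiting this freedom by letting the groups arrange the labels in all possible orders and at many scales.

*Step 1: the distribution.* Fix integers $4\le h<H$ and $L\ge2$. Put $J=H-h$, put $n_l=L^{2l+1}$ for $l\in[L]$, and let $K=Hn_L$. The groups are all pairs $(l,\sigma)$, where $l\in[L]$ and $\sigma$ is a permutation of $[K]$. They are equally likely.

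In group $(l,\sigma)$, write $n=n_l$. Cut the list $\sigma(1),\dots,\sigma(K)$ into consecutive *blocks* of $Hn$ labels. Cut each block into consecutive *bins* $B_1,\dots,B_H$ of $n$ labels. Each block defines a ladder as follows.

- For $j\le J$, the labels in $B_j$ have level $j$. All other labels in $[K]$ have level $J+1$.
- Each label in $B_1\cup\dots\cup B_J$ is the own label of one state, which has probability $1/K$.
- One further state, the *root*, has level $0$, no own label, and probability $hn/K$.

Each ladder has probability $Hn/K$, so these probabilities sum to one within the group. At a root, the $n$ labels in $B_1$ have the smallest exponent of $\gamma$. Hence every class probability there is at most $2/n\le2/L$.

Consider the classifier that predicts the own label when there is one, and at a root predicts uniformly from the last $h$ bins of its block. It predicts every label at rate $1/K$ in every group. Thus
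$$T(0)\le h/H+2K\gamma,\qquad \inf_gR(g)\ge h/H-2/L,\tag{10}$$
where the infimum is over all classifiers.

*Step 2: most ladders are good.* Fix any $q\in\Delta_K$. Call a ladder *good* if
$$q(B_j)\le\frac nK\Big(1+\frac1J\Big)\qquad\text{for all }j\le J.$$
We claim that a random observation belongs to a good ladder with probability at least $1-7J^3/L$.

Condition on $l$ and on the position of the observation's block in the list. Then each bin $B$ is a uniformly random subset of $n_l$ labels. The quantity $Kq(B)/n_l$ is the average over $B$ of the numbers $v_y=Kq_y$, whose mean over $[K]$ is one. We split the labels into three classes.

- Labels with $v_y>L^{2l+2}$ form at most a fraction $L^{-2l-2}$ of $[K]$. The bin contains one with probability at most $1/L$.
- Let $\nu_l$ be the total $q$-mass of the labels with $L^{2l}<v_y\le L^{2l+2}$. Their contribution to the bin average has mean $\nu_l$. By Markov's inequality, it exceeds $1/(2J)$ with probability at most $2J\nu_l$.
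- The contribution of the labels with $v_y\le L^{2l}$ has mean at most one. Its variance is at most $L^{2l}/n_l=1/L$, since $v_y^2\le L^{2l}v_y$ and sampling without replacement does not increase variance. By Chebyshev's inequality, it exceeds $1+1/(2J)$ with probability at most $4J^2/L$.

The middle ranges are disjoint for different $l$, so $\sum_l\nu_l\le1$. A union bound over the $J$ bins, averaged over $l$, bounds the failure probability by $J(1+2J+4J^2)/L\le7J^3/L$. This proves the claim.

*Step 3: the error on a good ladder.* Let $f$ be a $0$-fair $N$-fold resampling rule, with components $f_i$ and probabilities $\alpha_i$. Since $\Phi_N$ is non-increasing in $N$, we may assume that all $\alpha_i$ are positive. Let $q$ be its common vector of prediction rates. Fix a group $a$ and a ladder in it that is good for $q$.

Say that $f_i$ *fails at level* $j\in[J]$ if it never outputs the own label at any state of that level in this ladder. Let $U_i$ be the union of $(0,h]$ and the intervals $(h+j-1,h+j]$ for which $f_i$ fails at level $j$. Conditionally on the ladder, the root has probability $h/H$ and each level in $[J]$ has probability $1/H$. The conditional error of $f_i$ is therefore at least
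$$|U_i|/H-2/L-2K\gamma.\tag{11}$$

Define $\operatorname{age}_i$ as in Lemma A.2. For $j\in[J]$, we claim that
$$\mathbb P_a(f_i\in B_1\cup\dots\cup B_j)\ge\frac nK\big(h+j-1-\operatorname{age}_i(h+j)\big).\tag{12}$$
If $f_i$ fails at all levels up to $j$, the right side is negative. Otherwise $j'=j-\operatorname{age}_i(h+j)$ is the last level in $[j]$ at which it does not fail. By Lemma A.1, all states of the ladder with level below $j'$ receive labels in $B_1\cup\dots\cup B_{j'}$. These states have total probability $(h+j'-1)n/K$, which proves (12).

Now average (12) with coefficients $\alpha_i$. The left side becomes $q(B_1\cup\dots\cup B_j)$, which is at most $(j+1)n/K$ because the ladder is good. Hence
$$\sum_i\alpha_i\operatorname{age}_i(h+j)\ge h-2.$$
For $t\in(h+j-1,h+j]$, we have $\operatorname{age}_i(t)\ge\operatorname{age}_i(h+j)-1$. For $t\le h$, all ages equal $t$. Thus (3) holds with $h-3$ in place of $h$, and Lemma A.2 gives
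$$\frac1H\sum_i\alpha_i|U_i|\ge\Phi_N\Big(\frac{h-3}H\Big).$$

*Step 4: choice of parameters.* Combining the last display with (11) and Step 2, and using $\Phi_N\le1$, we obtain for every finite $N$
$$T_N(0)\ge\Phi_N\Big(\frac{h-3}H\Big)-\frac{7J^3+2}L-2K\gamma.\tag{13}$$
Choose $h$ and $H$ so that $h/H<r$ and $\theta:=(h-3)/(Hr)\ge1-\varepsilon/3$. Since $\Phi_N$ is concave with values in $(0,1]$,
$$\Phi_N(\theta r)\ge\theta\,\Phi_N(r)\ge\Phi_N(r)-\varepsilon/3\qquad\text{for all }N.$$
Next choose $L$ with $(7J^3+2)/L\le\varepsilon/3$. Finally, choose $\gamma<1/4$ with $2K\gamma\le\min(\varepsilon/3,\ r-h/H)$. The assertions for finite $N$ follow from (10) and (13). Taking the infimum over $N$ gives the case $N=\infty$. ∎

#### A.3.3 Proof of Proposition 3.3

Let $g$ be $0$-fair with common rates $q$. Let $f_0$ be the unconstrained Bayes classifier, which is (1) with unit weights, and let $\pi_a$ be its rates. Since $R_a(f_0)\le R_a(g)$,
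$$\sum_y(\pi_{a,y}-q_y)_+\le\mathbb P_a(f_0\ne\widehat Y_g)\le2R_a(g).$$
Put $\bar\pi_y=\max_a\pi_{a,y}$ and $S=\sum_y\bar\pi_y$. Then
$$1\le S\le1+2\sum_aR_a(g)\le1+2R(g)/p_{\min}.$$

If $S=1$, then $f_0$ is $0$-fair and we are done. Otherwise, use $f_0$ with probability $1/S$. With the remaining probability, use a resampled classifier with rates $(\bar\pi-\pi_a)/(S-1)$, which exists by Proposition 4.1. This rule has rates $\bar\pi/S$ in every group. Its error is at most $R(f_0)+S-1\le(1+2/p_{\min})R(g)$. ∎

#### A.3.4 Proof of Proposition 3.4

The noisy distribution satisfies Assumption 2.1 and has the same law of $(X,A)$ as $\mathbb P$. By Proposition 4.1, some $f=\arg\max_yw_{a,y}(\eta_y+\beta)$ has the same rates as $g$. Labels of zero weight have zero rate, so almost surely neither classifier outputs them. With $G=\widehat Y_g$, we have
$$\log w_{A,f}+\log(\eta_f+\beta)\ge\log w_{A,G}+\log(\eta_G+\beta).$$
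The weight terms have equal expectations. Hence $\mathbb E\,\psi(\eta_f)\le\mathbb E\,\psi(\eta_G)$, where $\psi(u)=\log\frac{1+\beta}{u+\beta}$.

On $[0,1]$, the convex function $\psi$ lies above its tangent at one and below its chord:
$$\frac{1-u}{1+\beta}\le\psi(u)\le(1-u)\log(1+1/\beta).$$
It follows that $R(f)/(1+\beta)\le R(g)\log(1+1/\beta)$. ∎

#### A.3.5 Proof of Proposition 3.5

Fix $0<\theta\le\min(1/20,\varepsilon/5)$. Let $X=(Z,U,V)$ have independent components. The variable $Z$ takes the values $1,2,3$ with probabilities $1/2,1/4,1/4$, and $U,V$ are uniform on $[-1,1]$. Given $X$, let $A$ and $Y$ be independent, with
$$\pi(X):=\mathbb P(A=1\mid X)=c_Z+\frac{\theta U}2,\qquad \frac{\mathbb P(Y=1\mid X)}{\mathbb P(Y=0\mid X)}=o_Z(2+V),$$
where
$$(c_1,c_2,c_3)=\Big(\frac12-\theta,\ \frac14+2\theta,\ \frac34\Big),\qquad (o_1,o_2,o_3)=\Big(\theta,\ \frac1\theta,\ \frac{50}\theta\Big).$$
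Then $p_1=1/2$ and $\pi\in[1/5,4/5]$. Both $\pi(X)$ and $\mathbb P(Y=1\mid X)$ have densities. Also, $Y$ differs from the indicator of $\{Z\ge2\}$ with probability at most $3\theta$.

Let $f(X)$ denote the probability of predicting one. The difference between the two groups' prediction rates is
$$\mathrm{DD}(f)=\mathbb E\big[f(X)\,(4\pi(X)-2)\big].$$
The classifier with values $0,\ 1,\ 1-8\theta$ on $Z=1,2,3$ has $\mathrm{DD}=0$. Its error is at most $2\theta+3\theta\le\varepsilon$, which proves (1).

For (2), first suppose that each label has a positive weight in some group. Resampling multiplies the odds of $Y=1$ by
$$\frac{w_{1,1}\pi+w_{0,1}(1-\pi)}{w_{1,0}\pi+w_{0,0}(1-\pi)}.$$
This factor varies over $x$ by a ratio of at most $16$. The original odds anywhere on $\{Z=3\}$ are at least $50/3>16$ times the odds anywhere else. Hence every blind resampled classifier either vanishes on $\{Z\ne3\}$ or equals one on $\{Z=3\}$. The same holds if one label has only zero weights, because the classifier is then constant.

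The function $4\pi-2$ has mean zero, is positive on $\{Z=3\}$, and is negative elsewhere. In the two cases above we have, respectively,
$$\mathrm{DD}(f)=\mathbb E\big[f\,(4\pi-2);\,Z=3\big]\qquad\text{and}\qquad \mathrm{DD}(f)=\mathbb E\big[(1-f)(2-4\pi);\,Z\ne3\big].$$
So $\mathrm{DD}(f)\ge0$, with equality only if $f$ is almost surely zero or almost surely one. A $0$-fair mixture can therefore use only constant classifiers, and its error is at least $1/2-3\theta\ge1/2-\varepsilon$. ∎
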